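# Data-Independent Guarantees for Time-Critical Influence Minimization with Random Delays and Decaying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-critical influence minimization (TCIM) asks for $k$ nodes whose removal most reduces the time-weighted spread of a cascade before a deadline $T$. The best known ratio is $\tau(1-1/e-\epsilon)$, where $\tau$ depends on the data and has no nontrivial a priori lower bound. We show that random delays and decaying weights supply such a bound. Assume that delays are independent positive integers, that consecutive delay probabilities grow by a factor of at most $R$, and that weights fall by at least a fraction $\alpha>0$ per timestamp. Assume also that each node has, in expectation, at most $\Lambda<1$ incoming edges that transmit at their *fastest* speed. We give a randomized polynomial-time algorithm with ratio $1-e^{-c\alpha}-\epsilon$, where $c>0$ depends only on $\Lambda$ and $R$. The cascade itself may be supercritical, even with all propagation probabilities equal to 1. The algorithm also attains $\tau(1-1/e-\epsilon)$ without the decay and speed assumptions. For the weight function $T/(t+1)$ and fixed $\Lambda<1$ and $R$, our ratio is $\Omega(1/T)$. Under the Small Set Expansion Hypothesis, this order is optimal already for $\Lambda=1/2$ and $R=1$, and for every fixed $\Lambda>1$ the best ratio drops to $e^{-\Omega(T)}$.

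**Additional Key Words and Phrases:** Influence Minimization; Node Blocking; Submodularity Ratio; Isolation

## 1 Introduction

False content travels quickly through online social networks, and a platform can respond by suspending a few accounts. Choosing these accounts is the *influence minimization* (IMIN) problem [3]. Wang et al. [1] extended it to *time-critical influence minimization* (TCIM). There, transmissions have random delays, only activations before a deadline $T$ count, and earlier activations weigh more.

The main theorem of [1, Theorem 6.7] concerns the reduction $\mathbb D(B)$ in weighted spread caused by a blocker set $B$. It uses submodular functions $\mathbb D_L\le\mathbb D\le\mathbb D_U$ and states that the algorithm CBFM has ratio $\tau(1-1/e-\epsilon)$, where

$$\tau=\max\left\{\frac{\mathbb D_L(B_L^o)}{\mathbb D(B^o)},\ \frac{\mathbb D(B_U)}{\mathbb D_U(B_U)}\right\}\cdot\frac{1-\epsilon}{1+\epsilon}.\tag{1}$$

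Here $B^o$ and $B_L^o$ are optimal size-$k$ sets for $\mathbb D$ and $\mathbb D_L$, and $B_U$ is the algorithm's candidate for $\mathbb D_U$. The theorem does not say how large $\tau$ is. The obstacle is that several blockers can be effective together and useless separately.

We show that the temporal features of TCIM remove much of this obstacle. With random delays, one of several parallel routes tends to arrive strictly first. Blocking that route postpones the activation, and a decaying weight rewards the postponement. Neither effect requires the cascade to die out.

**Challenges and our solution.** Turning this observation into a theorem raises three difficulties.

- *Challenge 1:* Delays are discrete, so ties are common. A long shortest route may be unique only with exponentially small probability.
- *Challenge 2:* A tie can be broken by speeding up an edge, but an edge that is already at its fastest cannot be sped up.
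- *Challenge 3:* Many outcomes become identical after a speed-up. Direct counting therefore loses a factor of the route length for each modified edge.

For Challenge 1, we isolate a single blocker instead of a whole route, by speeding up at most one edge on each side of it. For Challenge 2, we work with the shortest route that is, in a precise sense, easiest to speed up. Any tied detour around the blocker must then use mostly fast edges, which is unlikely. For Challenge 3, we select the two edges by a randomized scan whose counting loss is independent of the route length.

**Contributions.** All results assume independent positive integer delays. The parameters $\alpha,\Lambda,R$ are defined in Section 3.3.

- We prove $\mathbb D_L(B)\ge\gamma\,\mathbb D(B)$ for every $B$, with an explicit $\gamma$. If $\Lambda<1$, then $\gamma\ge c(\Lambda,R)\,\alpha$, whatever the graph size and budget (Theorem 4.6).
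- We give an algorithm with ratio $\max\{\tau(1-1/e-\epsilon),\,1-e^{-\gamma}-\epsilon\}$. If $\gamma>0$, it reaches $(1-2\epsilon)\mathbb D(B^o)$ with $\lceil(k/\gamma)\ln(1/\epsilon)\rceil$ blockers (Theorem 6.1).
- Under the Small Set Expansion Hypothesis, we show that neither the linear dependence on $\alpha$ nor the threshold 1 on $\Lambda$ can be improved (Theorem 7.2).

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 bounds the gap between the bounding functions. Sections 5 and 6 present the estimator and the algorithm, Section 7 gives the hardness results, and Section 8 concludes. Complete proofs are in Appendix A.

## 2 Related Work

Early IMIN algorithms are greedy heuristics [3, 4]. SandIMIN [2] and CBFM [1] apply the sandwich strategy of Lu et al. [7]. Chen [5] and Chen and Wang [6] accelerate this approach for IMIN, and their guarantees remain data-dependent. Chen also points out that the last step of CBFM estimates the residual spread, which does not justify the factor in (1). We therefore prove that ratio afresh. Other guarantees for objectives without time-dependent weights include bicriteria approximations [8], results on random graphs [9], and analyses of network immunization [10]. We know of no earlier worst-case ratio for TCIM that is independent of the graph size and allows supercritical cascades.

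Our method has two ancestors. The first is the isolation lemma [13], especially Ta-Shma's proof by lowering weights and counting [14]. The second is the modification argument of van den Berg and Kesten [11] in first-passage percolation, which Nakajima [12] used to study edges common to all optimal paths in $\mathbb Z^d$. Our condition $\Lambda<1$ parallels their assumption that minimum-weight edges do not percolate. The new ingredients are the choice of route and the scan. They give a multiplicative bound for a prescribed node set in an arbitrary directed graph.

The algorithmic part uses known tools: the submodularity ratio of Das and Kempe [16], one sample collection for all estimates [5], and conditioning on the first hop [17].

## 3 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and seed set $S$. Put $n'=|V\setminus S|$. Edges entering $S$ have no effect, and we delete them.

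### 3.1 Diffusion Model and Metric

In the time-aware independent cascade model, edge $e$ is live with probability $p_e$. A live edge draws a positive integer delay from a distribution that may depend on $e$. The *length* $\ell_e$ is this delay, or $\infty$ if $e$ is not live or the delay is at least $T$. Lengths are independent. We delete edges whose length is always $\infty$.

A *possible world* $w$ fixes all lengths. A *route* to $v$ is a simple path from a seed to $v$. The activation time $t_w^v$ is the least length of a route to $v$. We write $t_{w-B}^v$ for this time after deleting $B$, with value $\infty$ when $v\in B$.

A node activated at time $t$ has weight $u(t)$, written $U(T-t)$ in [1]. The function $u$ is nonincreasing, positive for $t<T$, and zero for $t\ge T$. We assume that $u$ and the length distributions are given as tables, and that arithmetic has unit cost.

### 3.2 Problem Definition

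Given $1\le k\le n'$, TCIM maximizes

$$\mathbb D(B)=\sum_{v\notin S}\mathbb E_w\big[u(t_w^v)-u(t_{w-B}^v)\big]$$

over $B\subseteq V\setminus S$ with $|B|\le k$. The lower bounding function of [1] credits only the best single blocker:

$$\mathbb D_L(B)=\sum_{v\notin S}\mathbb E_w\Big[u(t_w^v)-u\big(\max_{b\in B}t_{w-\{b\}}^v\big)\Big],\qquad \mathbb D_L(\emptyset)=0.$$

The upper bounding function $\mathbb D_U(B)$ credits all of $u(t_w^v)$ whenever $B$ meets the route to $v$ in the shortest-path forest, with ties broken by node identifiers.

**Example 3.1.** Let a seed reach $v$ by two routes of two edges each, through $b_1$ and $b_2$, with all $p_e=1$ and $T\ge9$. With unit delays, neither blocker alone affects $v$. With delays uniform on $\{1,2,3,4\}$, the routes tie with probability $11/64$. In all other worlds, one blocker alone delays $v$.

### 3.3 Temporal Parameters

List the finite values that $\ell_e$ takes with positive probability in increasing order. Declare a nonempty initial segment of this list *fast*. By default, only the smallest value is fast. The *excess* $x_e$ is 0 if $\ell_e$ is fast, and $i$ if $\ell_e$ is the $i$-th value after the fast ones. Let $q_e=\Pr[\ell_e\text{ is fast}]$.

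**Definition 3.2 (Temporal parameters).** An instance has parameters $\alpha,\omega\in[0,1]$, $R\ge1$ and $\Lambda>0$ if:

- $u(t+1)\le(1-\alpha)u(t)$ for all $t\ge1$;
- each non-fast finite value of $\ell_e$ is at most $R$ times as likely as the preceding value;
- every node $v$ satisfies $\sum_{e\text{ into }v}q_e\le\Lambda$ and $\prod_{e\text{ into }v}(1-q_e)\ge\omega$.

The parameter $\Lambda$ counts only fast transmissions. The total incoming probability $\sum_{e\text{ into }v}p_e$ may be arbitrarily large.

Our analysis uses three numbers $(\beta,\varphi,K)$, chosen in one of two ways.

- *Setting I (any instance).* Take $\beta=0$, $\varphi=\omega^T$ and $K=T$.
- *Setting II ($\Lambda<1$).* Put $z=\frac{1-\Lambda}{2R}$ and $\theta=\sqrt{\frac{2\Lambda}{1+\Lambda}}$. Take
$$\beta=\frac{\ln\theta}{\ln z},\qquad\varphi=\prod_{i\ge1}(1-\theta^i),\qquad K=2+\frac6\beta.$$

Let $\gamma$ be the largest value of $\alpha\varphi/(1+RK)^2$ over the available settings. In Setting II, the factor $c(\Lambda,R)=\varphi/(1+RK)^2$ is positive and depends only on $\Lambda$ and $R$.

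## 4 Tightness of the Bounding Functions

We first choose a shortest route in each world, and then modify the world so that one blocker lies on all shortest routes. Fix either setting.

### 4.1 Upper Bound of $\mathbb D(\cdot)$

**Definition 4.1 (Leader).** The *rigidity* of a path $Q$ with finite lengths is $\rho(Q)=\sum_{e\in Q}(2\beta-x_e)$. If $t_w^v<T$, the *leader* of $v$ in $w$ is the shortest route to $v$ of least rigidity. Remaining ties are broken by a fixed order on routes.

Define

$$\mathbb D^+(B)=\sum_{v\notin S}\mathbb E_w\big[u(t_w^v)\cdot\mathbf 1[\text{the leader of }v\text{ meets }B]\big].$$

This is $\mathbb D_U$ with a different tie-breaking rule. If $B$ misses the leader, the activation time is unchanged. Hence $\mathbb D\le\mathbb D^+$.

### 4.2 Pivot Selection

**Definition 4.2 (Scan).** Let $x=(x_1,\dots,x_l)$ be nonnegative integers with $l<T$. Put $X_j=x_1+\dots+x_j$ and $a_j=\min\{1,2^{X_j-\beta j}\}$. The *scan* visits positions $1,2,\dots$ in order. It passes position $j$ if $x_j=0$. Otherwise it stops there with probability $a_j$, using a fresh coin. It may pass all positions.

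The next lemma shows that passed prefixes have little excess, and that few sequences are charged to any one sequence. Write $x+\mathbf 1_j$ for $x$ with entry $j$ raised by one.

**Lemma 4.3.** *(i) If the scan can pass positions $1,\dots,i$, then $X_i\le\beta i$. (ii) For every $x$,*
$$\sum_j\Pr[\text{the scan of }x+\mathbf 1_j\text{ stops at }j]\le K.$$

Fix $B$ and $v$, and suppose the leader $\pi$ meets $B$. Let $b$ be its first node in $B$. Run two independent scans on the excesses of $\pi$, one from $b$ forward to $v$ and one from $b$ backward to the seed. An edge at which a scan stops is a *pivot*. Let $b=y_0,y_1,\dots,y_h$ be the subpath passed by the forward scan. Thus $y_h$ is either $v$ or the start of the forward pivot.

Call the outcome *clean* if, for each $1\le i\le h$, no nonempty simple path that is edge-disjoint from $\pi$ and ends at $y_i$ has finite lengths and rigidity at least $\beta i$.

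**Lemma 4.4.** *Conditioned on the leader, its edge lengths and both scan results, the outcome is clean with probability at least $\varphi$.*

### 4.3 Lower Bound of $\mathbb D_L(\cdot)$

**Lemma 4.5.** *In a clean outcome, obtain $w'$ from $w$ by lowering the length of each pivot to its preceding value. Then $\pi$ is the leader of $v$ in $w'$, and every shortest route to $v$ in $w'$ contains $b$.*

In $w'$, blocking $b$ alone removes at least an $\alpha$ fraction of the weight of $v$. Counting the worlds that lead to each $w'$ gives our structural result. For $A,O\subseteq V\setminus S$, let $H(A,O)$ denote $\mathbb D_L(O\setminus A)$ evaluated in $G-A$.

**Theorem 4.6.** *For all $A,B,O\subseteq V\setminus S$,*

$$\gamma\,\mathbb D^+(B)\le\mathbb D_L(B)\le\mathbb D(B)\le\mathbb D^+(B),$$

$$\sum_{b\in O}\big(\mathbb D(A\cup\{b\})-\mathbb D(A)\big)\ \ge\ H(A,O)\ \ge\ \gamma\big(\mathbb D(A\cup O)-\mathbb D(A)\big).\tag{2}$$

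Thus $\tau\ge\gamma\frac{1-\epsilon}{1+\epsilon}$, and the submodularity ratio of $\mathbb D$ is at least $\gamma$.

## 5 Objective and Bounding Functions Estimation

Let $\Delta(t)=u(t)-u(t+1)$, and let $F$ be the least length of an edge leaving $S$. Put

$$Z=\mathbb E[u(F)]=\sum_{t=1}^{T-1}\Delta(t)\Pr[F\le t],\qquad L_0=kZ/n'.$$

If $Z=0$, every set is optimal, so assume $Z>0$.

**Definition 5.1 (Sample).** A *sample* $(t,w,v)$ draws $t\in\{1,\dots,T-1\}$ with probability $\Delta(t)\Pr[F\le t]/Z$, a world $w$ conditioned on $F\le t$, and a uniform $v\in V\setminus S$. A set $A$ *saves* the sample if $t_w^v\le t<t_{w-A}^v$.

**Lemma 5.2.** *We have $\mathbb D_L(B_L^o)\ge L_0$. Moreover, each function below equals $n'Z$ times the probability of its event.*

| Function | Event |
|---|---|
| $\mathbb D(A)$ | $A$ saves the sample |
| $\mathbb D_L(A)$ | some $\{b\}\subseteq A$ saves it |
| $\mathbb D_U(A)$ | $t_w^v\le t$ and $A$ meets the forest route to $v$ |
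| $H(A,O)$ | $A$ does not save it, but $A\cup\{b\}$ does for some $b\in O$ |

A hat denotes the estimate obtained by replacing the probability with its empirical frequency.

## 6 Sampled Greedy Blocking

### 6.1 General Idea

Our algorithm, SGB, runs greedy on the estimated objective itself and keeps the upper-bound candidate as an alternative. It accepts an output budget $\bar k$ with $k\le\bar k\le n'$. The original problem is the case $\bar k=k$.

**Algorithm 1: SGB**

1. Set $\eta=\epsilon k/(5\bar k)$ and $N=\left\lceil\frac{3n^2}{k\eta^2}\ln\frac{8(n+1)^{\bar k}}{\delta}\right\rceil$.
2. Draw $N$ independent samples.
3. Build $B_G$ by $\bar k$ greedy steps on $\hat{\mathbb D}$.
4. Build $B_U$ by $k$ greedy steps on $\hat{\mathbb D}_U$.
5. Return the set $B^*\in\{B_G,B_U\}$ with the larger $\hat{\mathbb D}$.

### 6.2 Approximation Guarantee

**Theorem 6.1.** *Consider a TCIM instance with independent positive integer delays, and let $\gamma$ be as in Section 3.3. For $\epsilon\in(0,0.1]$ and $\delta\in(0,1)$, SGB runs in time polynomial in $n,m,T,1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$,*

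$$\mathbb D(B^*)\ \ge\ \max\Big\{\tau(1-1/e-\epsilon),\ \ 1-e^{-\gamma\bar k/k}-\epsilon\Big\}\cdot\mathbb D(B^o).$$

*Here $\tau\ge\gamma\frac{1-\epsilon}{1+\epsilon}$ and $\gamma\ge\alpha\omega^T/(1+RT)^2$. If $\Lambda<1$, then also $\gamma\ge c(\Lambda,R)\,\alpha$.*

We apply the theorem to Poisson and geometric delays, the two families used in [1]. We shift the Poisson law so that it starts at 1.

**Corollary 6.2.** *Let $W\ge1$ bound the total incoming probability of every node. With $\bar k=k$ and $\epsilon=0.1$, SGB has ratio $\Omega(\alpha)$, with an absolute constant, in each of these cases:*

1. *delays are $1+\mathrm{Poisson}(2)$ and $W\le7$;*
2. *delays are $1+\mathrm{Poisson}(\mu)$ with $\mu\ge7\ln(2W)$;*
3. *delays are geometric on $\{1,2,\dots\}$ with parameters at most $5/(6W)$.*

*For $u(t)=T/(t+1)$ before the deadline, this ratio is $\Omega(1/T)$.*

Case 1 includes inverse in-degree probabilities, and this weight function is the default in [1]. Case 2 covers every graph and every choice of propagation probabilities once the mean delay is logarithmic in the maximum in-degree.

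## 7 Hardness

The Small Set Expansion Hypothesis (SSEH) [18] asserts that for every $\xi>0$ there is $\nu>0$ such that the following cases are NP-hard to distinguish for a regular graph $\Gamma$:

- *Yes:* some set containing a $\nu$ fraction of the vertices has expansion at most $\xi$.
- *No:* every such set has expansion at least $1-\xi$.

The expansion of a set is the fraction of arcs starting in it that leave it.

A *gadget* is a fixed instance with one seed. The seed's $r$ outgoing neighbors, called *terminals*, have no other incoming edges. The remaining nodes are *inner* and have expected total weight $g>0$. The gadget has *ratio* $\kappa$ if blocking any one terminal lowers this weight by exactly $\kappa g/r$.

**Lemma 7.1.** *Fix a gadget of ratio $\kappa$ and a constant $\kappa'>\kappa$. Under SSEH, achieving ratio $\kappa'$ for TCIM is NP-hard on instances with the gadget's $T$, $u$ and temporal parameters.*

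**Theorem 7.2.** *Assume SSEH.*

1. *For fixed $T\ge9$ and $u$, any constant ratio above $u(T-7)/u(T-1)-1$ is NP-hard to achieve, even with $\Lambda=1/2$, $R=1$ and all $p_e=1$.*
2. *For each $\Lambda>1$ there is $c_\Lambda>0$ such that, for every sufficiently large fixed $T$ and every $u$, ratio $e^{-c_\Lambda T}$ is NP-hard to achieve, even with $R=1$ and $\omega=4^{-\Lambda}$.*

The bound in part 1 equals $6/(T-6)$ for $u(t)=T/(t+1)$. It is $O(\alpha)$ for $u(t)=(1-\alpha)^t$ with $\alpha\le1/2$, and it is 0 for constant weights. So some decay is necessary, and the order $\alpha$ is optimal. For $u(t)=T/(t+1)$, part 2 and Theorem 6.1 together show that the best ratio on the class in part 2 is $e^{-\Theta(T)}$.

## 8 Conclusion

With decaying weights and bounded $R$, TCIM admits a data-independent ratio $\Omega(\alpha)$ as soon as the fastest transmissions are subcritical, that is, for fixed $\Lambda<1$. Under SSEH, both this order and the threshold are optimal.

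The new bound is vacuous when $\alpha=0$, which includes IMIN. The constant $c(\Lambda,R)$ is small and has not been optimized, and we claim no practical speedup over CBFM. The optimal ratio at $\Lambda=1$ is not determined here.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.3

(i) If $X_i=0$, the claim is immediate. Otherwise let $j\le i$ be the last position with $x_j\ge1$. Passing $j$ requires $a_j<1$, so $X_i=X_j<\beta j\le\beta i$.

(ii) In Setting I the sum has fewer than $T$ terms, each at most 1. In Setting II, let $s_j$ be the probability that the scan of $x$ passes the first $j$ positions, with $s_0=1$. The scan of $x+\mathbf 1_j$ stops at $j$ with probability

$$s_{j-1}\min\{1,2^{X_j+1-\beta j}\}\le2s_{j-1}a_j.$$

Let $J=\{j:x_j\ge1\}$. Then $\sum_{j\in J}s_{j-1}a_j\le1$, since this is the probability that the scan of $x$ stops.

Now take $j\notin J$. If no element of $J$ precedes $j$, then $s_{j-1}a_j=2^{-\beta j}$. Otherwise let $i$ be the last such element, so that $s_{j-1}=s_{i-1}(1-a_i)$. This vanishes if $a_i=1$. If $a_i<1$, then $a_j=2^{-\beta(j-i)}a_i$. In both cases,

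$$s_{j-1}a_j\le2^{-\beta(j-i)}s_{i-1}a_i.$$

Summing the geometric series gives $\sum_{j\notin J}s_{j-1}a_j\le2/(2^\beta-1)$. The required sum is therefore at most $2+4/(2^\beta-1)\le2+6/\beta$. ∎

### A.2 Proof of Lemma 4.4

We first show that in Setting II, for any subgraph of $G$, node $y$ and real $a$,

$$\Pr[\text{some simple path ending at }y\text{ has rigidity}\ge a]\le z^a.\tag{3}$$

Here the empty path is allowed. Use induction on the number of nodes. For $a\le0$ the bound is trivial. For $a>0$ the path has a last edge $e$. The rest of it lies in the subgraph without $y$, whose lengths are independent of $\ell_e$, and has rigidity at least $a-2\beta+x_e$. Since $\Pr[x_e=i]\le R^iq_e$, the probability is at most

$$\sum_{e\text{ into }y}\sum_{i\ge0}R^iq_e\,z^{a-2\beta+i}\le z^a\,\theta^{-2}\,\frac{\Lambda}{1-Rz}=z^a.$$

Now fix $\pi$ and its lengths. The scans depend only on these lengths and on independent coins. Under the stated conditioning, the lengths off $\pi$ therefore follow their product distribution conditioned on the event $\mathcal L$ that $\pi$ is the leader.

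The event $\mathcal L$ is preserved when lengths off $\pi$ increase. Indeed, $\pi$ stays shortest. Any route that is shortest afterwards was shortest before, with the same edge lengths and hence the same rigidity.

Let $\mathcal C_i$ be the cleanliness condition at $y_i$. It too is preserved when lengths increase, because rigidity cannot rise. In Setting II, (3) gives $\Pr[\mathcal C_i]\ge1-z^{\beta i}=1-\theta^i$. In Setting I, a path has rigidity at least 0 only if all its edges are fast. So $\mathcal C_i$ holds whenever no fast edge off $\pi$ enters $y_i$, and $\Pr[\mathcal C_i]\ge\omega$.

Harris's inequality [15] states that increasing events of independent real variables are positively correlated. Since $h<T$, it gives

$$\Pr[\mathcal C_1\cap\dots\cap\mathcal C_h\mid\mathcal L]\ge\prod_{i=1}^h\Pr[\mathcal C_i]\ge\varphi.\qquad∎$$

### A.3 Proof of Lemma 4.5

The route $\pi$ is shortest in $w$ and contains all pivots. Hence the shortest routes of $w'$ are exactly the shortest routes of $w$ that contain all pivots. Their rigidities all rise by the number of pivots, so $\pi$ remains the leader.

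Suppose one of them, $\pi'$, avoids $b$. We work in $w$, where every shortest route visits its nodes at their activation times, in strictly increasing order.

The route $\pi'$ contains $y_h$, so $h\ge1$. Let $y_i$ be its first node among $y_1,\dots,y_h$. Let $y'$ be the last node of $\pi'$ before $y_i$ that lies on $\pi$, if there is one. Such a node precedes $y_i$ on $\pi$ and is none of $y_0,\dots,y_{i-1}$, so it precedes $b$. If there is a backward pivot, $\pi'$ visits its endpoint before $y_i$. In that case $y'$ exists and is that endpoint or a later node.

Let $Q$ and $P$ be the subpaths of $\pi'$ and $\pi$ from $y'$ to $y_i$. If $y'$ does not exist, start each at its own seed. Then $P$ consists of the first $i$ edges of the forward scan and the first $j$ edges of the backward scan, for some $j$, all of them passed. Lemma 4.3(i) gives

$$\rho(P)\ge2\beta(i+j)-\beta i-\beta j\ge\beta i.$$

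Replacing $P$ by $Q$ in $\pi$ yields another shortest route. As $\pi$ is the leader, $\rho(Q)\ge\rho(P)\ge\beta i$.

Finally, every edge of $Q$ has an endpoint off $\pi$, unless $Q$ is the single edge $(y',y_i)$, which skips $b$. So $Q$ is edge-disjoint from $\pi$. This contradicts cleanliness. ∎

### A.4 Proof of Theorem 4.6

Fix $B$ and $v\notin S$. For a set $\mathcal X$ of worlds, put $\mathsf m(\mathcal X)=\sum_{w\in\mathcal X}\Pr[w]\,u(t_w^v)$. Among worlds with $t_w^v<T$, let $\mathcal W$ contain those whose leader meets $B$. Let $\mathcal I$ contain those in which one node of $B$ lies on all shortest routes.

For $w\in\mathcal W$, let $f_w(j)$ and $g_w(j')$ be the probabilities of the forward and backward scan results. Each result is a position or $\bot$, meaning no stop. By Lemma 4.4,

$$\varphi\,\mathsf m(\mathcal W)\le\sum_{(w,j,j')\text{ clean}}\Pr[w]\,u(t_w^v)\,f_w(j)\,g_w(j').\tag{4}$$

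Map each clean triple to $(w',j,j')$, where $w'\in\mathcal I$ is given by Lemma 4.5. This map is injective. The world $w'$ determines its leader $\pi$ and hence $b$. The positions $j,j'$ then identify the pivots, and raising their lengths to the next value recovers $w$.

We have $u(t_w^v)\le u(t_{w'}^v)$, and $\Pr[w]/\Pr[w']$ is at most $R$ to the number of pivots. Let $x$ be the forward excess sequence of $w'$. For $j\ne\bot$, $f_w(j)$ is the probability that the scan of $x+\mathbf 1_j$ stops at $j$, while $f_w(\bot)\le1$. The same holds backward. By Lemma 4.3(ii), the terms of (4) that map to a given $w'$ sum to at most

$$(1+RK)^2\Pr[w']\,u(t_{w'}^v).$$

Therefore $\varphi\,\mathsf m(\mathcal W)\le(1+RK)^2\,\mathsf m(\mathcal I)$.

Node $v$ contributes $\mathsf m(\mathcal W)$ to $\mathbb D^+(B)$. In each world of $\mathcal I$, a single blocker delays $v$ by at least one timestamp. So $v$ contributes at least $\alpha\,\mathsf m(\mathcal I)$ to $\mathbb D_L(B)$. Summing over $v$ proves $\gamma\,\mathbb D^+\le\mathbb D_L$. The inequality $\mathbb D_L\le\mathbb D$ holds because deleting more nodes cannot make an activation earlier, and $\mathbb D\le\mathbb D^+$ was noted in Section 4.1.

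The graph $G-A$ satisfies Definition 3.2 with the same parameters, and its objective is $\mathbb D(A\cup\cdot)-\mathbb D(A)$. This gives the second inequality of (2). The first holds because a maximum of nonnegative gains is at most their sum. ∎

### A.5 Proof of Lemma 5.2

If $F<\infty$, some non-seed node is activated at time $F$. Hence $\sum_{v\notin S}\mathbb E[u(t_w^v)]\ge Z$. Also $\mathbb D_L(B)\ge\sum_{b\in B}\mathbb E[u(t_w^b)]$. Choosing the $k$ largest terms gives $\mathbb D_L(B_L^o)\ge L_0$.

Each listed event $\mathcal E$ implies $t_w^v\le t$, and hence $F\le t$. Thus

$$n'Z\Pr[\mathcal E]=\sum_{v\notin S}\sum_{t=1}^{T-1}\Delta(t)\Pr_w[\mathcal E(t,w,v)],$$

where $w$ on the right is unconditioned. All four identities now follow from

$$u(a)-u(a')=\sum_{t=1}^{T-1}\Delta(t)\,\mathbf 1[a\le t<a']\qquad(1\le a\le a'\le\infty).\qquad∎$$

### A.6 Proof of Theorem 6.1

*Concentration.* By the Chernoff bound, the frequency of an event of probability $p$ deviates from $p$ by more than $\eta\max\{p,p_0\}$ with probability at most $2e^{-N\eta^2p_0/3}$. Take $p_0=L_0/(n'Z)\ge k/n^2$. A union bound shows that, with probability at least $1-\delta$,

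$$|\hat\psi(A)-\psi(A)|\le\eta\max\{\psi(A),L_0\}\tag{5}$$

for all $|A|\le\bar k$ and all $\psi\in\{\mathbb D,\mathbb D_U,H(\cdot,B^o),H(\cdot,B_L^o)\}$. Assume (5).

*The greedy candidate.* Let $(O,\lambda,Y)$ be either $(B^o,\gamma,\mathbb D(B^o))$ or $(B_L^o,1,\mathbb D_L(B_L^o))$. In both cases $Y\ge L_0$ and

$$H(A,O)\ge\lambda\,(Y-\mathbb D(A)).$$

The first case follows from (2) and monotonicity. In the second, a sample saved by some $\{b\}\subseteq O$ is either saved by $A$ or counted by $H(A,O)$.

By (5), $\hat H\ge(1-\eta)H-\eta Y$ and $(1-\eta)\mathbb D\le\hat{\mathbb D}+\eta Y$. Hence

$$\hat H(A,O)\ge\lambda\,(Y-\hat{\mathbb D}(A))-3\eta Y.$$

Every sample counted by $\hat H(A,O)$ contributes to the marginal gain of some $b\in O$. So a greedy step from $A$ gains at least $\hat H(A,O)/k$. If $d_i$ is the value of $\hat{\mathbb D}$ after $i$ steps, then

$$Y-d_{i+1}\le(1-\lambda/k)(Y-d_i)+3\eta Y/k.$$

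It follows that $\hat{\mathbb D}(B^*)\ge d_{\bar k}\ge(1-e^{-\lambda\bar k/k}-3\eta\bar k/k)\,Y$. Since $\hat{\mathbb D}(B^*)\le(1+\eta)\mathbb D(B^*)+\eta Y$, passing to $\mathbb D$ loses at most $2\eta Y$. Thus

$$\mathbb D(B^*)\ge(1-e^{-\lambda\bar k/k}-\epsilon)\,Y.\tag{6}$$

The two choices of $(O,\lambda,Y)$ give the bound in terms of $\gamma$ and the bound for the first term of (1).

*The upper-bound candidate.* Let $Y_U=\max_{|A|\le k}\mathbb D_U(A)$, so that $Y_U\ge\mathbb D(B^o)\ge L_0$. The function $\hat{\mathbb D}_U$ is a coverage function, for which greedy has ratio $1-1/e$ [19]. By (5),

$$\mathbb D_U(B_U)\ge(1-1/e-2\eta)Y_U\ge(1-1/e-\epsilon)\,\mathbb D(B^o).$$

By (6) with $\lambda=1$, we have $\mathbb D(B^*)\ge L_0/2$. If $\mathbb D(B_U)>\mathbb D(B^*)$, both values are therefore estimated with relative error at most $2\eta\le\epsilon$. In every case, then, $\mathbb D(B^*)\ge\frac{1-\epsilon}{1+\epsilon}\mathbb D(B_U)$. Together with the last display, this gives the bound for the second term of (1). The stated lower bounds on $\tau$ and $\gamma$ come from Theorem 4.6 and Section 3.3.

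*Time.* To condition on $F\le t$, order the edges leaving $S$ and draw the first one with length at most $t$. Given this choice the lengths are independent, so a sample costs $O(mT)$. A node that newly saves a sample must lie on its current shortest route, which has fewer than $T$ non-seed nodes. Each greedy step thus needs at most $T$ shortest-path computations per sample. The total time is $O(N\bar kT(m+n\log n))$. ∎

### A.7 Proof of Corollary 6.2

In case 1, the default fast value gives $\Lambda=7e^{-2}<1$ and $R=2$.

In case 2, declare a delay $1+j$ fast when $j\le\mu/2$. The Poisson lower-tail bound gives

$$\Pr[\mathrm{Poisson}(\mu)\le\mu/2]\le e^{-\mu(1-\ln2)/2}\le e^{-\mu/7}\le\frac1{2W}.$$

So we may take $\Lambda=1/2$. For $j>\mu/2$, the ratio of consecutive probabilities is $\mu/j<2$, so we may take $R=2$.

In case 3, take $\Lambda=5/6$ and $R=1$.

In each case, apply Theorem 6.1 with $\tau\ge\frac9{11}c(\Lambda,R)\,\alpha$. Finally, $u(t)=T/(t+1)$ satisfies the decay condition with $\alpha=1/T$. ∎

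### A.8 Proof of Lemma 7.1

Take a small $\zeta\in(0,1)$, and let $\Gamma$ be an SSEH instance with $\xi=\zeta^3$ and $n_0$ vertices. We may assume $\nu n_0\ge2$.

Create one seed and a terminal $(a,i)$ for each vertex $a$ and each $1\le i\le r$. Join the seed to $(a,i)$ as it is joined to terminal $i$ in the gadget. For each vertex $a$ and each tuple $(a_1,\dots,a_r)$ of its neighbors, repetitions allowed, attach $M$ fresh copies of the inner nodes to the terminals $(a_i,i)$. Each node has the incoming length distributions of a gadget node, so the temporal parameters are preserved.

Set $k=r\nu n_0$, and let $C\ge Mn_0$ be the number of copies. Choose the constant $M$ so that $k(g+u(1))\le\zeta Cg\nu$. The instance has polynomial size. Since copies have constant size, $\mathbb D$ can be evaluated exactly in polynomial time.

*Yes case.* Block all terminals $(a,i)$ with $a$ in the poorly expanding set. At least a $\nu(1-r\zeta^3)$ fraction of the copies lose all their terminals. The optimum is thus at least $Cg\nu(1-r\zeta^3)$.

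*No case.* Let $|B|\le k$. The blocked terminals' own weights and the copies containing a blocked inner node account for at most $k(g+u(1))$. By regularity, at most an $r\nu$ fraction of the copies have a blocked terminal. Among the remaining copies, those with exactly one therefore contribute at most $Cg\nu\kappa$.

It remains to count copies with at least two blocked terminals. Let $X$ be the set of vertices $a$ with some $(a,i)\in B$, and let $f(a)$ be the fraction of neighbors of $a$ in $X$. For uniform $a$ we have $\mathbb E f\le r\nu$. The fraction of copies in question is at most $r^2\,\mathbb E[f^2]$.

The set $X'=X\cup\{a:f(a)>\zeta\}$ has size at most $(2r/\zeta)\nu n_0$. Every set of size at most $\nu n_0$ contains at most a $\zeta^3\nu$ fraction of all arcs. If $X'$ is larger, a random subset of size $\nu n_0$ retains each of its arcs with probability at least $\zeta^2/(8r^2)$. In either case, $X'$ contains at most an $8r^2\zeta\nu$ fraction of all arcs. Splitting according to whether $f(a)\le\zeta$ gives

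$$\mathbb E[f^2]\le\zeta r\nu+8r^2\zeta\nu\le9r^2\zeta\nu.$$

Hence $\mathbb D(B)\le Cg\nu(\kappa+9r^4\zeta+\zeta)$. For small $\zeta$, this is less than $\kappa'$ times the Yes value. ∎

### A.9 Proof of Theorem 7.2

*Part 1.* Use two terminals and one inner node $v$ receiving an edge from each, with all $p_e=1$. The seed edges have delays uniform on $\{T-8,\dots,T-5\}$. The edges into $v$ have delays uniform on $\{1,\dots,4\}$. Then $\Lambda=1/2$ and $R=1$.

The two route lengths $L_1,L_2$ lie in $[T-7,T-1]$, so $g\ge u(T-1)$. The two single-terminal gains are equal, and they sum to

$$\mathbb E\big[u(\min\{L_1,L_2\})-u(\max\{L_1,L_2\})\big]\le u(T-7)-u(T-1).$$

Apply Lemma 7.1.

*Part 2.* Put $d=\lceil2\Lambda\rceil$, $q=\Lambda/d\le1/2$ and $h=T-3$. Take a complete $d$-ary tree of depth $h$, directed toward its root, whose leaves are the terminals. Join the root to $M'$ further nodes. Every edge, including the seed edges, is live with probability $2q$ and has delay uniform on $\{1,2\}$. The fast in-weights are at most $dq=\Lambda$, we have $R=1$, and $(1-q)^d\ge4^{-\Lambda}$.

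A further node is $T-1$ edges from the seed, so only routes with all lengths 1 reach it in time. Let $J$ count the routes to the root with all lengths 1. As $M'\to\infty$, the gadget ratio tends to $\Pr[J=1]/\Pr[J\ge1]$.

Let $\phi(s)=(1-q+qs)^d$. The generating function of $J$ is $\phi^{\circ h}(1-q+qs)$. With $s_i=\phi^{\circ i}(1-q)$, this gives

$$\Pr[J\ge1]=1-s_h,\qquad\Pr[J=1]=q\prod_{i<h}\phi'(s_i).$$

The function $\phi$ is increasing and strictly convex, with $\phi(0)>0$, $\phi(1)=1$ and $\phi'(1)=\Lambda>1$. So it has a unique fixed point $s^*\in(0,1)$, with $\phi'(s^*)<1$, and $s_i\to s^*$. Hence $\Pr[J\ge1]$ stays bounded away from zero, while $\Pr[J=1]$ decays exponentially in $h$. Take $M'$ large and apply Lemma 7.1. ∎
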